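# Transition to Linearity at the Optimal Rate for Arbitrary Assemblies of Weak Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A wide neural network stays close to its linearization around a Gaussian initialization. Existing proofs either send the widths to infinity one after another or tie the widths to each other. How much of this structure is needed? We show that it suffices that no neuron supplies more than a share $1/m$ of the input to another. For every such feedforward network of fixed depth with smooth activations, whatever its graph and size, the linearization error is $O(R^2\sqrt{\log m/m})$ uniformly over a ball of radius $R\le\sqrt m$. For ReLU networks and $1\le R\le\sqrt m$, it is $O(R^{4/3}m^{-1/6})$. Lower bounds for fully-connected networks show that neither the exponents nor the logarithm can be improved.

## 1 Introduction

Much of the theory of wide neural networks rests on their closeness to linear models (Jacot et al., 2018; Liu et al., 2020). For a network $f$ initialized at $\theta_0$, this closeness is measured by

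$$
\sup_{\|\theta-\theta_0\|\le R}\big|f(\theta)-f(\theta_0)-\nabla f(\theta_0)^T(\theta-\theta_0)\big|. \tag{1}
$$

When $f$ is twice differentiable, the expression inside is the Lagrange remainder $\frac12(\theta-\theta_0)^TH(\xi)(\theta-\theta_0)$. "Transition to linearity" means that (1) vanishes as the network widens.

Liu, Zhu and Belkin (2022) explain this by treating each pre-activation as an assembly of weak sub-models, the neurons that feed it. Their main result, Theorem 4, bounds the remainder in layer $l+1$ by a multiple of $\max_i|w^{(l+1)}_{i,0}|/\sqrt{m_l}$. It concerns fully-connected networks, a radius $R=O(1)$, and the limit in which $m_1,\dots,m_{l-1}$ have already been sent to infinity. In that limit the gradients of the sub-models are orthogonal.

At finite width, orthogonality can fail badly. If a very wide layer follows a narrower one, a single change of parameters moves all of its neurons together. Does assembling still produce linearity? If so, at what rate, and on how large a ball?

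In this paper we answer these questions for every directed acyclic graph. Let $L$ be the depth, and let $m$ be the smallest in-degree beyond the first layer. For smooth activations we prove that, with high probability, (1) is at most

$$
C^LR^2\sqrt{\frac{\log m}{m}}\qquad\text{for any given }0<R\le\sqrt m .
$$

The constant $C$ depends only on bounds for the activations and the input (Theorem 2). The number of neurons and the largest in-degree are unrestricted. For ReLU networks we obtain the rate $R^{4/3}m^{-1/6}$ (Theorem 3). Both rates are optimal (Theorem 4). In particular, at fixed depth, all smooth networks of this kind become linear on balls of radius $R$ if and only if $R=o((m/\log m)^{1/4})$.

Section 2 treats one assembly of sub-models that share their parameters. Cancellation among the random weights takes the place of orthogonality, and the nonlinearity inherited from the sub-models is multiplied only by a constant independent of $R$. Section 3 iterates this estimate over the depth. The size of the graph disappears because the required norms can be estimated on $m$ neurons at a time.

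Three lines of earlier work are closest to ours.

**General graphs.** Zhu, Liu and Belkin (2022) bound the remainder for acyclic graphs by $O(R^2(\log m+R)^{L^2}/\sqrt m)$. They require every in-degree to be polynomial in $m$, and they ask whether this is necessary. They also expect the phenomenon to persist for ReLU. For the linearization error, we remove the degree condition, replace $(\log m+R)^{L^2}$ by $\sqrt{\log m}$, and cover ReLU.

**Comparable widths.** Hessian bounds for smooth networks of equal or comparable widths appear in Liu et al. (2020), Banerjee et al. (2023) and Zhou et al. (2026). For equal-width ReLU networks, the estimates of Allen-Zhu et al. (2019), Cao and Gu (2019) and Li et al. (2025) give $R^{4/3}m^{-1/6}$ times a power of $\log m$. Theorem 3 removes that logarithm as well as the restriction on the architecture. Some of these works have better dependence on depth or are uniform in the input. We pursue neither point.

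**Gaussian processes.** Removing one layer at a time by Gaussian comparison is familiar from generalization bounds (Bartlett and Mendelson, 2002). We combine it with the chain rule of Maurer (2016). Our Lemma 1(a) is a dimension-free variant, for signed squares, of an inequality of Rudelson (1999). The idea of chaining in a quartic norm comes from van Handel (2018, Section 7). The decoupling in Lemma 1(b) follows the approach of Krahmer et al. (2014).

**Notation.** We write $\|\cdot\|$ for Euclidean and spectral norms, $\|X\|_{L_p}=(\mathbb E|X|^p)^{1/p}$, and $\mathcal B=\{\delta:\|\delta\|\le R\}$. Throughout, $m\ge8$ is an integer and the $g_u$ are independent standard normal variables. The constant $C$ may change between occurrences. It is absolute in Section 2, and in Section 3 it depends only on the constant $K$ introduced there. The published results (G1)–(G6) that we use are stated in Appendix A.

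## 2 Assembling Dependent Models

This section bounds the nonlinear part of a single assembly. All sub-models may depend on the same parameter $\delta\in\mathcal B$.

**Assembly model.** Let $U$ be a finite set with weights $\mu_u\ge0$ of total mass $|\mu|\le1$. Indices of weight zero are discarded. A *family* is a collection $F=(F_u)_{u\in U}$ of continuous functions on $\mathcal B$. Its assembly is $\sum_u\sqrt{\mu_u}\,g_uF_u$, and we set

$$
\mathsf W_\mu(F)=\mathbb E_g\sup_{\delta\in\mathcal B}\Big|\sum_u\sqrt{\mu_u}\,g_uF_u(\delta)\Big|,\qquad
\mathsf S_\mu(F)=\sup_{\delta\in\mathcal B}\Big(\sum_u\mu_uF_u(\delta)^2\Big)^{1/2}.
$$

Operations on families act entrywise. Both quantities are seminorms. Neither increases when $F$ is replaced by its restriction $F1_{U'}$ to a subset $U'$; for $\mathsf W_\mu$ this is Jensen's inequality.

We use two consequences of (G1). First, suppose that $F(0)=0$ and that

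$$
|F_u(\delta)-F_u(\delta')|\le|P_u(\delta)-P_u(\delta')|+|Q_u(\delta)-Q_u(\delta')|
$$

for all $u,\delta,\delta'$. Then

$$
\mathsf W_\mu(F)\le3\mathsf W_\mu(P)+3\mathsf W_\mu(Q). \tag{2}
$$

Indeed, removing the absolute value costs a factor $2$, and we then compare with $\sqrt2$ times the sum of independent assemblies of $P$ and $Q$. Second, for vectors $y_u$ and $c_u$-Lipschitz functions $\varphi_u$,

$$
\mathbb E\sup_{\delta\in\mathcal B}\sum_ug_u\varphi_u(\langle y_u,\delta\rangle)\le R\,\mathbb E\Big\|\sum_ug_uc_uy_u\Big\|\le R\Big(\sum_uc_u^2\|y_u\|^2\Big)^{1/2}. \tag{3}
$$

**Ingredients: sub-models.** A sub-model has the form $r_u(\ell_u+\rho_u)$. Here $\ell_u(\delta)=\langle y_u,\delta\rangle$ is linear, and $\rho$ is a family with $\rho(0)=0$. The scalar function $r_u$ will later be an activation minus its tangent line.

**Assumption 1 (No dominating sub-model or direction).** For some $\tau>0$, we have $\|y_u\|\le\tau$ for all $u$, and $\|\sum_u\mu_uy_uy_u^T\|\le\tau^2/m$.

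**Remark 1.** The set $U$ may be arbitrarily large. For instance, $M\gg m$ sub-models of weight $1/M$ may share just $m$ parameters. A term-by-term bound then grows like $\sqrt M$, so the signs of the $g_u$ must be used.

We begin with the case $\rho=0$ and the model nonlinearity

$$
h_\beta(t)=\int_0^t\min(\beta|s|,1)\,ds .
$$

**Lemma 1.** *Under Assumption 1, for every $\beta>0$,*

$$
\text{(a)}\quad \mathsf W_\mu(h_\beta(\ell))\le C\beta\tau^2R^2\sqrt{\frac{\log m}m},\qquad
\text{(b)}\quad \mathsf W_\mu(h_\beta(\ell))\le C\beta^{1/2}(\tau R)^{3/2}\Big(\frac{|\mu|}m\Big)^{1/4}.
$$

The proof is in Appendix B. Part (b) is needed only for ReLU.

**Theorem 1 (One assembly).** *Suppose Assumption 1 holds. Let each $r_u$ be Lipschitz, with $r_u(0)=0$ and $|r_u'(t)|\le\min(\beta_u|t|,1)$ almost everywhere, where $0<\beta_u\le\beta$. Then*

$$
\mathsf W_\mu(r(\ell+\rho))\le C\Big[\mathsf W_\mu(\rho)+\beta\tau R\,\mathsf S_\mu(\rho)+\mathsf W_\mu\big((h_{\beta_u}(\ell_u))_u\big)\Big].
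$$

*The last term is at most $C\beta\tau^2R^2\sqrt{\log m/m}$.*

*Proof.* Write $h_u=h_{\beta_u}$. Since $|r_u(t)-r_u(t')|\le|h_u(t)-h_u(t')|$, (G1) bounds the left side by

$$
2\,\mathbb E\sup_\delta\sum_u\sqrt{\mu_u}\,g_uh_u(\ell_u(\delta)+\rho_u(\delta)).
$$

We enlarge the supremum by letting $\ell$ and $\rho$ take different arguments. We then apply (G3), with base point $0$, to

$$
Y=\{(\sqrt{\mu_u}\rho_u(\delta))_u:\delta\in\mathcal B\},\qquad
\varphi_{\delta'}(\xi)_u=\sqrt{\mu_u}\,h_u\big(\ell_u(\delta')+\xi_u/\sqrt{\mu_u}\big),\quad\delta'\in\mathcal B .
$$

Every $\varphi_{\delta'}$ is $1$-Lipschitz, $\mathsf G(Y)\le\mathsf W_\mu(\rho)$, and $\operatorname{diam}Y\le2\mathsf S_\mu(\rho)$. Since $h_u'$ is $\beta$-Lipschitz, the function

$$
t\mapsto\sqrt{\mu_u}\big[h_u(t+\xi_u/\sqrt{\mu_u})-h_u(t+\xi'_u/\sqrt{\mu_u})\big]
$$

is $\beta|\xi_u-\xi_u'|$-Lipschitz. By (3), the constant $\Gamma$ in (G3) can be taken to be $\beta\tau R$. The base point contributes at most $\mathsf W_\mu((h_u(\ell_u))_u)$. This proves the first claim.

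The increments of $h_u$ are dominated by those of $h_\beta$, so the second claim follows from (2) and Lemma 1(a). ∎

**Remark 2.** The factor $R$ multiplies $\mathsf S_\mu(\rho)$ but not $\mathsf W_\mu(\rho)$. In a network, $\mathsf S_\mu(\rho)$ is $O(R/\sqrt m)$ by a separate argument. Powers of $R$ therefore do not accumulate with depth.

## 3 Feedforward Networks as Assemblies of Weak Models

We now apply Theorem 1 at every level of a network.

**Setup.** Consider a finite directed acyclic graph. Its sources $V_{\rm in}$ carry a fixed input $\mathbf x$, and its other vertices $V$ are neurons. Each edge $u\to v$ has a trainable weight $w_{uv}$ and a fixed *share* $q_{uv}>0$. For non-edges we put $q_{uv}=0$. The network is

$$
\alpha_u=x_u\quad(u\in V_{\rm in}),\qquad
\tilde\alpha_v=\sum_u\sqrt{q_{uv}}\,w_{uv}\alpha_u,\quad\alpha_v=\sigma_v(\tilde\alpha_v)\quad(v\in V).
$$

Any pre-activation $\tilde\alpha_v$ may serve as the output $f$. The vector $\theta$ of all weights is initialized at $\theta_0\sim\mathcal N(0,I)$, and a superscript $0$ denotes a value at $\theta_0$.

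The depth of a neuron is the length of the longest path leading to it. Let $V_l$ be the set of neurons of depth at most $l$. Let $\mathcal F_l$ be the $\sigma$-field generated by their initial incoming weights.

**Assumption 2 (No dominating neuron).** For some $K\ge1$ and every $v\in V$,

$$
\sum_{u\in V_{\rm in}}q_{uv}x_u^2\le K^2,\qquad\sum_{u\in V}q_{uv}\le1,\qquad\max_{u\in V}q_{uv}\le\frac1m .
$$

**Assumption 3 (Smoothness).** Each $\sigma_v$ is differentiable, $|\sigma_v(0)|\le K$, and both $\sigma_v$ and $\sigma_v'$ are $K$-Lipschitz.

**Remark 3.** In the usual scaling, $q_{uv}$ is the reciprocal of the in-degree of $v$. Assumption 2 then holds if $\max_u|x_u|\le K$ and all neurons of depth at least two have in-degree at least $m$. Examples are fully-connected networks with arbitrary hidden widths $m_l\ge m$, DenseNets, and sparse networks. Biases are edges from a constant input.

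For a displacement $\delta\in\mathcal B$, put

$$
D_v=\tilde\alpha_v(\theta_0+\delta)-\tilde\alpha_v^0,\qquad\ell_v=\langle y_v,\delta\rangle,\qquad\rho_v=D_v-\ell_v,
$$

where $y_v=\nabla\tilde\alpha_v(\theta_0)$. Thus (1) equals $\sup_{\mathcal B}|\rho_v|$. Also put

$$
\Delta_u=\alpha_u(\theta_0+\delta)-\alpha_u^0,\qquad s_u=\sigma_u'(\tilde\alpha_u^0),\qquad r_u(t)=\sigma_u(\tilde\alpha^0_u+t)-\alpha_u^0-s_ut .
$$

Expanding the definition of $\tilde\alpha_v$ gives

$$
\ell_v=\sum_{u\in V}\sqrt{q_{uv}}\,w^0_{uv}s_u\ell_u+\sum_{u\in V\cup V_{\rm in}}\sqrt{q_{uv}}\,\delta_{uv}\alpha_u^0, \tag{4}
$$

$$
\rho_v=\sum_{u\in V}\sqrt{q_{uv}}\,w^0_{uv}\Psi_u+\sum_{u\in V}\sqrt{q_{uv}}\,\delta_{uv}\Delta_u, \tag{5}
$$

where $\Psi_u=\Delta_u-s_u\ell_u=s_u\rho_u+r_u(\ell_u+\rho_u)$.

**Overview of the method.** A sufficiently large graph contains neurons with atypical weights, so no estimate will hold for all neurons at once. We work instead with moments of fixed linear combinations. For a random family $F$, define

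$$
[F]_{l,p}=\sup_{\lambda\in\mathbb R^{V_l},\ \|\lambda\|\le1}\Big\|\sup_{\delta\in\mathcal B}\Big|\sum_{v\in V_l}\lambda_vF_v(\delta)\Big|\Big\|_{L_p},
$$

where $\lambda$ is deterministic. We fix $0<R\le\sqrt m$ and bound $[\rho]_{l,p}$ by induction on $l$.

### 3.1 Base case: depth one

A neuron of depth one receives only inputs. Both sums in (5) are empty, so $[\rho]_{1,p}=0$.

### 3.2 From depth $l$ to depth $l+1$

**Assumption 4 (Induction hypothesis).** For all $p\in[\log m,m]$, we have $[\rho]_{l,p}\le M_lR^2\sqrt{p/m}$.

**Setup.** A vector in $\mathbb R^{V_{l+1}}$ splits into a part on $V_l$ and a part on the neurons of depth exactly $l+1$. The first part contributes at most $[F]_{l,p}$ to $[F]_{l+1,p}$. We therefore fix $\lambda$ supported on depth $l+1$, with $\|\lambda\|\le1$. For $u\in V_l$, let

$$
\mu_u=\sum_v\lambda_v^2q_{uv},\qquad g_u=\mu_u^{-1/2}\sum_v\lambda_v\sqrt{q_{uv}}\,w^0_{uv},
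$$

discarding $u$ if $\mu_u=0$. These $g_u$ are independent standard normal variables, and they are independent of $\mathcal F_l$. By Assumption 2, $\mu$ is *spread*, by which we mean that $0\le\mu_u\le1/m$ and $|\mu|\le1$. For any family $F$,

$$
\sum_v\lambda_v\sum_{u\in V}\sqrt{q_{uv}}\,w^0_{uv}F_u=\sum_u\sqrt{\mu_u}\,g_uF_u . \tag{6}
$$

Cauchy–Schwarz and $|\Delta_u|\le K|D_u|$ give

$$
\Big|\sum_v\lambda_v\sum_{u\in V}\sqrt{q_{uv}}\,\delta_{uv}\Delta_u\Big|\le KR\,\mathsf S_\mu(D). \tag{7}
$$

On $V_l$, the families $\ell,\rho,D,\Delta,\Psi$ are $\mathcal F_l$-measurable. Hence Section 2 applies to them conditionally on $\mathcal F_l$. We need two further properties.

**Property 1: only $m$ neurons matter at a time.**

**Lemma 2.** *Let $\mu$ be a deterministic spread vector on $V_l$, and let $F$ be an $\mathcal F_l$-measurable family. For $p\ge1$, we have $\|\mathsf W_\mu(F)\|_{L_p}\le[F]_{l,p}$. For $p\ge m$,*

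$$
\|\mathsf S_\mu(F)\|_{L_p}\le\frac{10\,[F]_{l,p}}{\sqrt m},\qquad\|\mathsf S_\mu(F^2)\|_{L_p}\le\frac{100\,[F]_{l,2p}^2}{\sqrt m}.
$$

*Proof.* Minkowski's integral inequality gives

$$
\|\mathsf W_\mu(F)\|_{L_p}\le[F]_{l,p}\,\mathbb E\Big(\sum_u\mu_ug_u^2\Big)^{1/2}\le[F]_{l,p}.
$$

The spread vectors form a polytope. Since $m$ is an integer, its vertices are the vectors $1_J/m$ with $|J|\le m$. The map

$$
\mu\mapsto\|\mathsf S_\mu(F)\|_{L_p}^2=\Big\|\sup_\delta\sum_u\mu_uF_u^2\Big\|_{L_{p/2}}
$$

is convex, and so is the same map for $F^2$. It therefore suffices to treat $\mu=1_J/m$.

Let $Z=\sup_\delta\|(F_u(\delta))_{u\in J}\|$. The unit sphere of $\mathbb R^J$ has a $\frac12$-net $\Lambda$ with at most $5^m$ points, and $Z\le2\max_{\lambda\in\Lambda}\sup_\delta|\sum_u\lambda_uF_u|$. Hence, for $p\ge m$,

$$
\|Z\|_{L_p}\le2\cdot5^{m/p}[F]_{l,p}\le10[F]_{l,p}.
$$

Finally, $\mathsf S_\mu(F)=Z/\sqrt m$ and $\mathsf S_\mu(F^2)\le Z^2/\sqrt m$. ∎

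**Property 2: a substitute for orthogonality.** Orthonormal vectors satisfy $\|\sum_v\lambda_vy_v\|\le\|\lambda\|$. For each fixed $\lambda$, the gradients of the neurons satisfy this in $L_{4m}$ up to a constant. The nonlinear increments $D_v$ obey the corresponding bound.

**Lemma 3.** *There is $C_0=C_0(K)\ge1$ such that, with $A_l=C_0^l$,*

$$
[\ell]_{l,4m}\le A_lR,\qquad[D]_{l,4m}\le A_lR .
$$

The proof is in Appendix C. It does not use the Lipschitz continuity of $\sigma_v'$.

**Linearity of the pre-activations at depth $l+1$.** Fix $p\in[\log m,m]$, so that $p\ge2$, and write $A=A_l$. By (5)–(7) and (G2),

$$
\Big\|\sup_\delta\Big|\sum_v\lambda_v\rho_v\Big|\Big\|_{L_p}\le\|\mathsf W_\mu(\Psi)\|_{L_p}+C\sqrt p\,\|\mathsf S_\mu(\Psi)\|_{L_p}+KR\,\|\mathsf S_\mu(D)\|_{L_p}. \tag{8}
$$

Lemmas 2 and 3 bound the last term by $10KAR^2/\sqrt m$. For the middle term, note that $|\Psi_u|\le K|\rho_u|+KD_u^2$. Lemma 2 at order $m$, Lemma 3 and Assumption 4 give

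$$
\|\mathsf S_\mu(\Psi)\|_{L_p}\le\|\mathsf S_\mu(\Psi)\|_{L_m}\le C(M_l+A^2)R^2/\sqrt m . \tag{9}
$$

For the first term, split $V_l$ into $U_0=\{u:\|y_u\|\le eA\}$ and its complement $U_1$. Both sets are $\mathcal F_l$-measurable.

*Typical neurons.* We have $\mathsf S_\mu(\ell)^2=R^2\|\sum_u\mu_uy_uy_u^T\|$. So Assumption 1 holds on $U_0$ with

$$
\tau=eA+\sqrt m\,\mathsf S_\mu(\ell)/R .
$$

Since $\rho=D-\ell$, Lemmas 2 and 3 give

$$
\|\tau\|_{L_{4m}}\le13A,\qquad\|\mathsf S_\mu(\rho)\|_{L_{4m}}\le20AR/\sqrt m . \tag{10}
$$

Moreover, $|r_u'(t)|\le2K\min(|t|,1)$. Apply Theorem 1 to $r_u/(2K)$ with $\beta_u=\beta=1$, and add $\mathsf W_\mu(s\rho)\le3K\mathsf W_\mu(\rho)$. By Lemma 2, (10) and Hölder's inequality,

$$
\|\mathsf W_\mu(\Psi1_{U_0})\|_{L_p}\le C[\rho]_{l,p}+CA^2R^2\sqrt{\log m/m}. \tag{11}
$$

*Atypical neurons.* Write $\Psi_u=\psi_u(\ell_u,\rho_u)$, where

$$
\psi_u(a,b)=\sigma_u(\tilde\alpha_u^0+a+b)-\alpha_u^0-s_ua .
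$$

Then $|\partial_b\psi_u|\le K$ and $|\partial_a\psi_u|\le K|a+b|$. On the segment between any two values of $(\ell_u,\rho_u)$, we have $|a+b|\le\bar D_u:=\sup_{\mathcal B}|D_u|$. Thus (2) and (3) yield

$$
\mathsf W_\mu(\Psi1_{U_1})\le3K\,\mathsf W_\mu(\rho)+3KR\Big(\sum_{u\in U_1}\mu_u\bar D_u^2\|y_u\|^2\Big)^{1/2}.
$$

Lemma 3, applied to a coordinate vector, gives $\|\bar D_u\|_{L_{4m}}\le AR$ and $\mathbb E\|y_u\|^{4m}\le A^{4m}$. Consequently,

$$
\mathbb E\big[\|y_u\|^k1_{u\in U_1}\big]\le(eA)^ke^{-4m}\qquad(0<k\le4m). \tag{12}
$$

With $k=2p$, this shows that $\|y_u\|1_{u\in U_1}$ has $L_{2p}$ norm at most $Ae^{1-2m/p}\le Ap/m$. Hölder's inequality and the triangle inequality in $L_{p/2}$ now give

$$
\|\mathsf W_\mu(\Psi1_{U_1})\|_{L_p}\le3K[\rho]_{l,p}+3KA^2R^2p/m. \tag{13}
$$

Substituting (9), (11) and (13) into (8) proves Assumption 4 at depth $l+1$, with

$$
M_{l+1}=C(M_l+A_l^2).
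$$

**Concluding the induction.** Since $M_1=0$ and $A_l=C_0^l$, the recursion gives $M_L\le C^L$. Choosing $\lambda$ to be a coordinate vector and using Markov's inequality, we obtain the main result.

**Theorem 2 (Bounding the remainder on any graph).** *Suppose Assumptions 2 and 3 hold, and let $f$ be a pre-activation of depth at most $L$. For $0<R\le\sqrt m$ and $\log m\le p\le m$,*

$$
\Big\|\sup_{\|\theta-\theta_0\|\le R}\big|f(\theta)-f(\theta_0)-\nabla f(\theta_0)^T(\theta-\theta_0)\big|\Big\|_{L_p}\le C^LR^2\sqrt{\frac pm},
$$

*where $C$ depends only on $K$. In particular, with probability at least $1-e^{-p}$, the supremum is at most $eC^LR^2\sqrt{p/m}$.*

**Corollary 1.** *Suppose in addition that the activations are $C^2$, and let $H$ be the Hessian of $f$. Fix a deterministic $\delta$ and $t\ge\log m$ such that $p:=\|\delta\|^2+2t\le m$. With probability at least $1-e^{-t}$,*

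$$
\|H(\theta_0+\delta)\|\le2eC^L\sqrt{p/m}.
$$

*Proof.* As $R\to0$, the quantity (1) multiplied by $2/R^2$ tends to $\|H(\theta_0)\|$. By Fatou's lemma and Markov's inequality, the set $E$ of parameters that violate the bound has standard Gaussian measure at most $e^{-p}$. The density of $\theta_0+\delta$ relative to $\theta_0$ has $L_2$ norm $e^{\|\delta\|^2/2}$. By Cauchy–Schwarz, $\mathbb P(\theta_0+\delta\in E)\le e^{\|\delta\|^2/2-p/2}=e^{-t}$. ∎

**Extension to ReLU.** For $\sigma_v(t)=\max(t,0)$, we set $\sigma_v'(0)=0$ and define $\ell_v$, and hence $y_v$, by (4). This is the linearization computed by back-propagation.

**Theorem 3.** *Let all activations be ReLU. Suppose Assumption 2 holds and that every neuron $v$ satisfies*

$$
\sum_{u\in V_{\rm in}}q_{uv}x_u^2+\sum_{u\in V}q_{uv}\ge K^{-2}. \tag{14}
$$

*Then, for $1\le R\le\sqrt m$ and $v\in V_L$,*

$$
\mathbb E\sup_{\mathcal B}|\rho_v|\le C_{K,L}\,R^{4/3}m^{-1/6}.
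$$

Condition (14) keeps the pre-activations from concentrating at the kink. For a fully-connected network with input dimension $d$, it says that $\|\mathbf x\|^2/d\ge K^{-2}$. The proof is in Appendix D.

**Optimality.** Both rates are attained at every depth, as we prove in Appendix E.

**Theorem 4 (Lower bounds).** *Fix $L\ge2$ and a nonzero input. Consider fully-connected networks of depth $L$ in the usual scaling, with activation $\sigma$. Suppose that all hidden widths are at least $m$ and that the last one equals $m$. In each case below, for some $c>0$ independent of the widths and of $R$, the bound holds with probability tending to one as $m\to\infty$.*

*(a) If $\sigma\in C^2$ is not affine and satisfies Assumption 3, and $0<\kappa<1/2$ is fixed, then (1) is at least $cR^2\sqrt{\log m/m}$ for all $0<R\le m^\kappa$.*

*(b) If $\sigma$ is ReLU and $R=R_m\in[1,\sqrt m]$, then (1) is at least $cR^{4/3}m^{-1/6}$.*

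Since (1) increases with $R$, these networks transition to linearity exactly when $R=o((m/\log m)^{1/4})$ in the smooth case, and exactly when $R=o(m^{1/8})$ for ReLU.

## 4 Conclusion and Future Directions

We have shown that assembling weak sub-models yields linearity at finite width, even when their gradients are far from orthogonal. At fixed depth, no graph has a worse rate than the fully-connected network of width $m$, throughout the range of radii in which that network is nearly linear.

Two questions remain. Theorem 2 is uniform over the ball, but Corollary 1 bounds the Hessian only at each fixed displacement. We have not proved a uniform Hessian bound for graphs of unrestricted size. Our argument also uses the independence of weights on distinct edges, so shared weights require a further idea.

## A Results on Gaussian processes

All our processes are continuous on compact index sets. Statements for finite index sets therefore extend to them by monotone convergence.

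**(G1) Sudakov–Fernique** (Vershynin, 2018, Section 7.2). If centered Gaussian processes satisfy $\mathbb E(X_s-X_t)^2\le\mathbb E(X'_s-X'_t)^2$ for all $s,t$, then $\mathbb E\sup X\le\mathbb E\sup X'$.

**(G2) Gaussian concentration** (Vershynin, 2018, Section 5.2). An $a$-Lipschitz function $\varphi$ satisfies $\|\varphi(g)-\mathbb E\varphi(g)\|_{L_p}\le Ca\sqrt p$ for $p\ge1$. In particular, for a deterministic family $F$,

$$
\Big\|\sup_\delta\Big|\sum_u\sqrt{\mu_u}\,g_uF_u\Big|\Big\|_{L_p}\le\mathsf W_\mu(F)+C\sqrt p\,\mathsf S_\mu(F).
$$

**(G3) Chain rule** (Maurer, 2016, Theorem 2). For a set $Y$ in Euclidean space, let $\mathsf G(Y)=\mathbb E\sup_{\xi\in Y}\langle g,\xi\rangle$. Let $\Phi$ be a class of $1$-Lipschitz maps from $Y$ to a Euclidean space. Suppose that

$$
\mathbb E\sup_{\varphi\in\Phi}\langle g,\varphi(\xi)-\varphi(\xi')\rangle\le\Gamma\|\xi-\xi'\|\qquad(\xi,\xi'\in Y).
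$$

Then, for every base point $\xi_0\in Y$,

$$
\mathsf G(\Phi(Y))\le C\,\mathsf G(Y)+C\,\Gamma\operatorname{diam}Y+\mathsf G(\Phi(\xi_0)).
$$

**(G4) Majorizing measures** (Talagrand, 2014, Theorem 2.4.1). An *admissible sequence* is an increasing sequence of partitions $\mathcal A_n$ with $|\mathcal A_0|=1$ and $|\mathcal A_n|\le2^{2^n}$. Write $\mathcal A_n(x)$ for the cell containing $x$. For a centered Gaussian process with $d(x,x')=\|X_x-X_{x'}\|_{L_2}$, the quantity $\mathbb E\sup X$ is within absolute constant factors of

$$
\inf_{(\mathcal A_n)}\sup_x\sum_{n\ge0}2^{n/2}\operatorname{diam}_d\mathcal A_n(x).
$$

**(G5) Covering the Euclidean ball.** Let $B$ be the Euclidean unit ball and $N$ a norm. Let $\mathsf N(N,\epsilon)$ be the least number of $N$-balls of radius $\epsilon$, centered in $B$, that cover $B$. The dual Sudakov inequality (Ledoux and Talagrand, 1991, Section 3.3) states that

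$$
\epsilon^2\log\mathsf N(N,\epsilon)\le C(\mathbb EN(g))^2 .
$$

Since $B$ is $2$-convex, it has an admissible sequence with

$$
\sup_x\sum_{n\ge0}2^{n/2}\big(\operatorname{diam}_N\mathcal A_n(x)\big)^2\le C\sup_{\epsilon>0}\epsilon^2\sqrt{\log\mathsf N(N,\epsilon)} .
$$

This is the $\gamma_{4,2}$ case of Talagrand (2014, Theorem 4.1.4); see also van Handel (2018, Theorem 5.8).

**(G6) Noncommutative Khintchine inequality** (Buchholz, 2001). For symmetric matrices $T_u$ and an integer $k\ge1$,

$$
\mathbb E\operatorname{tr}\Big(\sum_ug_uT_u\Big)^{2k}\le(2k)^k\operatorname{tr}\Big(\sum_uT_u^2\Big)^k .
$$

## B Proof of Lemma 1

Put $z_u=y_u/\tau$, $t_u(x)=\langle z_u,x\rangle$ and $b=\beta\tau R$. Then $\|z_u\|\le1$, and

$$
h_\beta(\ell_u(Rx))=\tau R\,h_b(t_u(x))\qquad(x\in B).
$$

We work in the span of the $z_u$, which we may assume is nonzero. The processes below vanish at $x=0$, so absolute values can be dropped at the cost of a factor $2$.

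### B.1 Part (a)

The increments of $h_b(t)$ are dominated by those of $\frac b2t|t|$. By (G1), it suffices to prove

$$
\mathbb E\sup_{x\in B}\sum_u\sqrt{\mu_u}\,g_ut_u(x)|t_u(x)|\le C\omega,\qquad\omega:=\sqrt{\log m/m}. \tag{15}
$$

*Squares.* Let $T_u=\sqrt{\mu_u}z_uz_u^T$. The matrix $\sum_uT_u^2\preceq\sum_u\mu_uz_uz_u^T$ has trace at most $1$ and norm at most $1/m$. By (G6) with $k=\lceil\log m\rceil$,

$$
\mathbb E\sup_{x\in B}\sum_u\sqrt{\mu_u}\,g_ut_u(x)^2\le\mathbb E\Big\|\sum_ug_uT_u\Big\|\le\sqrt{2k}\,m^{(1-k)/(2k)}\le C\omega .
$$

Let $d_1$ be the canonical distance of this process. By (G4), some admissible sequence $(\mathcal A_n)$ satisfies

$$
\sup_x\sum_n2^{n/2}\operatorname{diam}_{d_1}\mathcal A_n(x)\le C\omega .
$$

*The quartic norm.* Let $N_k(x)=(\sum_u\mu_u|t_u(x)|^k)^{1/k}$. Put $p=4+\log m$ and $a=2/(p-2)$. If $\|x\|\le2$, then $N_2(x)\le2/\sqrt m$ and $N_p(x)\le2$. For such $x$, Hölder's inequality gives

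$$
N_4(x)^2\le N_2(x)^{1-a}N_p(x)^{1+a}\le\frac{2e}{\sqrt m}N_p(x).
$$

Also $\mathbb EN_p(g)\le\sqrt p$. The first part of (G5) therefore yields

$$
\log\mathsf N(N_4,\epsilon)\le\log\mathsf N\Big(N_p,\frac{\sqrt m\,\epsilon^2}{2e}\Big)\le\frac{C\omega^2}{\epsilon^4}.
$$

By the second part of (G5), some admissible sequence $(\mathcal A_n')$ satisfies

$$
\sup_x\sum_n2^{n/2}\big(\operatorname{diam}_{N_4}\mathcal A'_n(x)\big)^2\le C\omega .
$$

*Signs.* For real $t,t'$,

$$
\big|t|t|-t'|t'|\big|\le|t^2-t'^2|+(t-t')^2 .
$$

The first term suffices when the signs agree, and the second suffices when they differ. Hence the canonical distance of the process in (15) is at most $d_1(x,x')+N_4(x-x')^2$.

Take the trivial partition at level $0$ and the common refinement of $\mathcal A_n$ and $\mathcal A_n'$ at level $n+1$. This sequence is admissible, and its sum in (G4) is at most $C\omega$. This proves (15). ∎

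### B.2 Part (b)

Let $\nu=\mu/|\mu|$, $\eta=(m|\mu|)^{-1/2}$ and $\zeta=b\eta$. Then $\|\sum_u\nu_uz_uz_u^T\|\le\eta^2$. After rescaling, the claim becomes

$$
\mathbb E\sup_{x\in B}\sum_u\sqrt{\nu_u}\,g_uh_b(t_u(x))\le C\sqrt\zeta. \tag{16}
$$

By (3), the left side is at most $1$, so we may assume $\zeta\le1$. Put

$$
\phi(t)=\min(b|t|,1),\qquad X_g(x)=\sum_u\sqrt{\nu_u}\,g_u\phi(t_u(x))z_u,\qquad Z_g=\sup_{x\in B}\|X_g(x)\|.
$$

We have $(t\phi(t))'\ge h_b'(t)\ge0$ almost everywhere. By (G1), the left side of (16) is at most $\mathbb E\sup_x\langle X_g(x),x\rangle\le\mathbb EZ_g$.

Let $g'$ be an independent copy of $g$. For each $x$, we have $\mathbb E\|X_{g'}(x)\|^2\le\zeta^2$. The vectors $(g\pm g')/\sqrt2$ are independent and standard normal. Jensen's inequality therefore gives

$$
\mathbb EZ_g^2\le\zeta^2+\mathbb E\sup_x\big(\|X_g(x)\|^2-\|X_{g'}(x)\|^2\big)=\zeta^2+2\,\mathbb E\sup_x\langle X_g(x),X_{g'}(x)\rangle. \tag{17}
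$$

Condition on $g'$, and apply (G3) with base point $0$ to

$$
Y=\big\{(\sqrt{\nu_u}\langle z_u,X_{g'}(x)\rangle)_u:x\in B\big\},\qquad\varphi_{x'}(\xi)_u=\phi(t_u(x'))\xi_u,\quad x'\in B .
$$

These maps are $1$-Lipschitz and vanish at $0$. By (3) we may take $\Gamma=b$, and $\operatorname{diam}Y\le2\eta Z_{g'}$. Thus

$$
\mathbb E_g\sup_x\langle X_g(x),X_{g'}(x)\rangle\le C\,\mathsf G(Y)+C\zeta Z_{g'} .
$$

To bound $\mathbb E_{g'}\mathsf G(Y)$, put $\bar z=\sum_u\sqrt{\nu_u}g_uz_u$ and integrate over $g'$ first. By (3),

$$
\mathbb E_{g'}\mathsf G(Y)=\mathbb E\sup_x\sum_u\sqrt{\nu_u}\,g'_u\langle z_u,\bar z\rangle\phi(t_u(x))\le b\,\mathbb E\Big(\sum_u\nu_u\langle z_u,\bar z\rangle^2\Big)^{1/2}\le b\eta\,\mathbb E\|\bar z\|\le\zeta .
$$

Now (17) gives $(\mathbb EZ_g)^2\le\zeta^2+C\zeta+C\zeta\,\mathbb EZ_g$. Since $\zeta\le1$, it follows that $\mathbb EZ_g\le C\sqrt\zeta$. This proves (16). ∎

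## C Proof of Lemma 3

Let $p=4m$, and regard $\tilde\alpha^0$ as a family of constant functions. Set $a_0=1$ and

$$
a_l=\max\big\{1,\ [\tilde\alpha^0]_{l,p}/\sqrt m,\ [\ell]_{l,p}/R,\ [D]_{l,p}/R\big\}.
$$

It suffices to prove $a_{l+1}\le C_0a_l$ for $l\ge0$. Take $\lambda$, $\mu$ and $g$ as in Section 3.2, with empty sums over $V_0$ when $l=0$. For a neuron $v$, let

$$
n_v^2=\sum_{u\in V\cup V_{\rm in}}q_{uv}(\alpha_u^0)^2 .
$$

If $v$ has depth $l+1$, then $(q_{uv})_{u\in V_l}$ is spread. Since $|\alpha_u^0|\le K+K|\tilde\alpha_u^0|$ for $u\in V$, Assumption 2 and Lemma 2 give

$$
\|n_v\|_{L_p}\le2K+10Ka_l\le12Ka_l .
$$

By the triangle inequality in $L_{p/2}$, the same bound holds for $\bar n=(\sum_v\lambda_v^2n_v^2)^{1/2}$.

Given $\mathcal F_l$, the sum $\sum_v\lambda_v\tilde\alpha_v^0$ is distributed as $\mathcal N(0,\bar n^2)$. Its $L_p$ norm is thus at most $\sqrt p\,\|\bar n\|_{L_p}\le24Ka_l\sqrt m$.

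Next, (4)–(7), the identity $D=\ell+\rho$ and Cauchy–Schwarz give

$$
\Big|\sum_v\lambda_v\ell_v\Big|\le\Big|\sum_u\sqrt{\mu_u}\,g_us_u\ell_u\Big|+R\bar n,
$$

$$
\Big|\sum_v\lambda_vD_v\Big|\le\Big|\sum_u\sqrt{\mu_u}\,g_u\Delta_u\Big|+R\bar n+KR\,\mathsf S_\mu(D).
$$

The families $s\ell$ and $\Delta$ vanish at $0$. Their increments are at most $K$ times those of $\ell$ and $D$, respectively. By (2), (G2) and Lemma 2, the supremum of each Gaussian sum has $L_p$ norm at most

$$
3Ka_lR+C\sqrt p\cdot10Ka_lR/\sqrt m\le Ca_lR .
$$

The remaining terms have $L_p$ norms at most $12Ka_lR$ and $10Ka_lR^2/\sqrt m\le10Ka_lR$. Adding the contribution of $V_l$ gives $a_{l+1}\le C_0a_l$. ∎

## D Proof of Theorem 3

In this appendix, constants may depend on $K$ and $L$. Lemmas 2 and 3, and hence (10) and (12), remain valid for ReLU.

**Few neurons start near the kink.** We first show by induction that there are $c_l,C_l>0$ with $\mathbb P(n_v<c_l)\le C_l/m$ for all $v\in V_l$. At depth one, (14) gives $n_v\ge1/K$.

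Let $v$ have depth $l+1$. If the first sum in (14) is at least $1/(2K^2)$, then so is $n_v^2$. Otherwise, for some $j\le l$, the set $J$ of neurons of depth exactly $j$ has total share

$$
\bar q:=\sum_{u\in J}q_{uv}\ge\frac1{2K^2l}.
$$

Conditioning on $\mathcal F_{j-1}$, we can write $\tilde\alpha_u^0=n_u\xi_u$ for $u\in J$, with independent standard normal $\xi_u$. The sum $\sum_{u\in J}q_{uv}1_{\xi_u\ge1}$ has mean at least $0.15\,\bar q$ and variance at most $\bar q/m$. Markov's and Chebyshev's inequalities give

$$
\mathbb P\Big(\sum_{u\in J}q_{uv}1_{n_u<c_l}>\frac{\bar q}{20}\Big)\le\frac{20C_l}m,\qquad
\mathbb P\Big(\sum_{u\in J}q_{uv}1_{\xi_u\ge1}<\frac{\bar q}{10}\Big)\le\frac{400}{\bar qm}.
$$

Outside these two events, the neurons with $\alpha_u^0\ge c_l$ have total share at least $\bar q/20$. Then $n_v^2\ge c_l^2\bar q/20$, which completes the induction.

Since $\tilde\alpha_v^0$ is conditionally $\mathcal N(0,n_v^2)$, we conclude that

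$$
\mathbb P(|\tilde\alpha_v^0|<t)\le Ct\qquad(t\ge1/m,\ v\in V_L). \tag{18}
$$

**The induction step.** Let $\epsilon=(R^2/m)^{1/3}\in[1/m,1]$. The target rate is $R\sqrt\epsilon$, and $R^2/\sqrt m=R\epsilon^{3/2}$. Take $\lambda$, $\mu$, $U_0$ and $\tau$ as in Section 3.2. By (5)–(7) and Lemmas 2 and 3,

$$
\mathbb E\sup_\delta\Big|\sum_v\lambda_v\rho_v\Big|\le\mathbb E\mathsf W_\mu(\Psi)+CR\epsilon^{3/2}.
$$

For $j\ge0$, let $E_j=\{u\in U_0:2^j\epsilon\le|\tilde\alpha_u^0|<2^{j+1}\epsilon\}$, and let $E=\bigcup_jE_j$.

Consider first the neurons outside $E$. The function $\psi_u$ is $1$-Lipschitz in each variable. By (12) and (18), $\mathbb E[\|y_u\|^21_{u\notin E}]\le C\epsilon$. Hence (2), (3) and Lemma 2 give

$$
\mathbb E\mathsf W_\mu(\Psi1_{E^c})\le3[\rho]_{l,1}+CR\sqrt\epsilon .
$$

For $u\in E_j$, we have $|r_u'|\le1$, and $r_u'(t)=0$ when $|t|<2^j\epsilon$. So Theorem 1 applies on $E$, with $\beta_u=2^{-j}/\epsilon$ on $E_j$ and $\beta=1/\epsilon$. By (10), its middle term has expectation at most $CR^2/(\epsilon\sqrt m)=CR\sqrt\epsilon$.

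We bound its last term by applying Lemma 1(b) on each $E_j$. With $\mu(E_j)=\sum_{u\in E_j}\mu_u$, the result is

$$
C\sum_{j\ge0}\tau^{3/2}R\,2^{-j/2}\epsilon^{1/4}\mu(E_j)^{1/4}.
$$

By Hölder's inequality, (10) and (18),

$$
\mathbb E\big[\tau^{3/2}\mu(E_j)^{1/4}\big]\le(\mathbb E\tau^2)^{3/4}(\mathbb E\mu(E_j))^{1/4}\le C(2^j\epsilon)^{1/4}.
$$

The series therefore has expectation at most $CR\sqrt\epsilon\sum_j2^{-j/4}$. Adding the term $s\rho$ gives

$$
\mathbb E\mathsf W_\mu(\Psi1_E)\le C[\rho]_{l,1}+CR\sqrt\epsilon .
$$

Altogether, $[\rho]_{l+1,1}\le C[\rho]_{l,1}+CR\sqrt\epsilon$. Since $[\rho]_{1,1}=0$, the theorem follows. ∎

## E Proof of Theorem 4

Let $n$ be the root mean square of layer $L-2$ at initialization, where layer $0$ is the input. If one layer has root mean square $a$, the mean square of the next hidden layer is conditionally an average of at least $m$ independent copies of $\sigma(ag)^2$. The function $a\mapsto\mathbb E\sigma(ag)^2$ is continuous and positive for $a>0$. By Chebyshev's inequality and induction, $n$ converges in probability to a positive constant.

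We condition on the first $L-2$ layers, and we may assume that $n$ lies in a fixed compact subset of $(0,\infty)$. The last hidden pre-activations $\tilde\alpha_i^0\sim\mathcal N(0,n^2)$ and the output weights $w_i^0\sim\mathcal N(0,1)$ are then all independent.

Moving the incoming weights of neuron $i$ a distance $t/n$ along the previous layer's activation vector raises $\tilde\alpha_i$ by $t$. Doing this for all $i$ in a set $J$ gives a displacement with

$$
\|\delta\|^2=\frac{|J|t^2}{n^2},\qquad\text{and remainder}\qquad\frac1{\sqrt m}\sum_{i\in J}w_i^0r_i(t). \tag{19}
$$

**(a)** Choose $a\in\mathbb R$ and $\epsilon,c_0>0$ such that $\sigma''$ has constant sign and $|\sigma''|\ge c_0$ on $[a-2\epsilon,a+2\epsilon]$. Put $\gamma=1-2\kappa$. Consider the indices with

$$
|\tilde\alpha_i^0-a|\le\epsilon\qquad\text{and}\qquad w_i^0\ge\sqrt{\gamma\log m}.
$$

Their number is binomial, with mean at least $cm^{1/2+\kappa}/\sqrt{\log m}$. This mean is of larger order than $m^{2\kappa}$. With probability tending to one, for every $0<R\le m^\kappa$ we can therefore choose a set $J$ of $\lceil n^2R^2/\epsilon^2\rceil$ such indices.

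Take $t=nR/\sqrt{|J|}\le\epsilon$, so that $\|\delta\|=R$. All terms in (19) have the same sign, and $|r_i(t)|\ge c_0t^2/2$. The remainder thus has absolute value at least $\frac12c_0n^2R^2\sqrt{\gamma\log m/m}$.

**(b)** Take $t=c'(R^2/m)^{1/3}$ with $0<c'\le1$, and let

$$
J=\{i:-t/2<\tilde\alpha_i^0<0,\ w_i^0\ge1\}.
$$

Since $mt\to\infty$, with probability tending to one we have $c_1mt\le|J|\le c_2mt$, where $c_1,c_2>0$ do not depend on $c'$. For $c'$ small enough, $\|\delta\|^2\le c_2mt^3/n^2\le R^2$. Each $i\in J$ has $r_i(t)\ge t/2$. By (19), the remainder is at least $\frac12c_1\sqrt m\,t^2=cR^{4/3}m^{-1/6}$. ∎
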